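# Steering Softmax and Transport Updates via Piecewise-Constant Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStep trains non-differentiable networks by evaluating the loss at the vertices of randomly rotated polytopes and moving to a softmax- or transport-weighted average of them. Its analysis treats the mean step as a descent direction for a smoothed loss. We show that on piecewise-constant losses the two can be unrelated. Call a weighting rule *steerable* if, on a cube and at small probe radius, a suitable loss makes its normalized mean step uniformly close to any prescribed continuous vector field.

With one probe per vertex, softmax is steerable at every positive temperature using any four loss values. With six suitable values, the smoothed loss can be prescribed simultaneously and independently. Hence, at any fixed temperature and radius, with steps that are square-summable but not summable, there is a loss on which the iterates with high probability climb from nearly the lowest value to nearly the highest and never approach stationarity. KL-penalized transport is also steerable, as is balanced transport with at least two blocks, and so is every bounded symmetric row-wise rule that favors a clear winner. These results follow from one criterion: non-integrability of a one-form on the probability simplex. For independent Gaussian probes in dimension at least three the criterion is also necessary, so three values never suffice there. Our losses oscillate below the probe scale and depend on it.

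## 1 Introduction

Networks with thresholds, rounding or discrete routing often have piecewise-constant losses, which must be optimized through their values. PolyStep (Anonymous, n.d.) probes such a loss along rotated polytopes, turns the observed costs into weights, and takes a barycentric step. Theorem 4.3 of that paper asserts an $O(\log T/\sqrt T)$ rate for the squared gradient of a smoothed loss. The argument relies on the mean step being close to a negative multiple of that gradient.

An arXiv paper of the same title (Le, 2026) gives a more cautious guarantee at fixed temperature: an $O(T^{-1/2})$ term plus a persistent bias floor. One might hope to remove the floor by a sharper analysis, by tuning the temperature, by solving the full transport problem, or by changing the weights. We identify an obstruction common to all four approaches.

When a loss oscillates below the probe scale, each probe sees a lottery over loss values. Nonlinear weights compare these lotteries in a way that no potential function describes. A well-chosen loss can turn this defect into an arbitrary mean step.

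Our contributions, all for one probe per vertex, are:

- **A criterion for weighting rules.** Each rule defines a one-form $\alpha$ on the simplex of lotteries. The rule is steerable if $\alpha\wedge d\alpha\not\equiv0$. For Gaussian probes in dimension at least three, the converse holds (Theorem 4.1).
- **Softmax at every temperature.** Any four loss values make softmax steerable. Six suitable values let us choose the mean step and the smoothed loss independently (Theorem 4.2). This gives a lower bound on the bias floor at any fixed temperature and radius (Corollary 4.3).
- **Transport and other rules.** The KL-softmax family is steerable, including balanced transport with at least two blocks (Theorem 4.4). So is every bounded symmetric row-wise rule that favors a clear winner (Theorem 4.5).

Section 2 covers earlier work, Section 3 fixes the algorithm and the losses, Section 4 states the results, and Section 5 gives their limits. Complete proofs are in Appendix A.

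## 2 Background and Related Work

### 2.1 Gradient-Free Optimization

Weights that are linear in the costs estimate the gradient of a smoothed loss (Flaxman et al., 2005). Practical methods often replace them by ranks (Salimans et al., 2017). Ollivier et al. (2017) describe rank-based updates as gradient steps on an objective that changes with the iterate. Our identity (7) is a finite-sample expression of the same viewpoint, and we use it to determine which vector fields can arise. The leave-one-out weights of Remark 4.6 follow the idea of Mnih & Rezende (2016).

### 2.2 Optimal Transport for Optimization

Transport-weighted polytope search was introduced by Le et al. (2023) and adapted to networks in PolyStep. The closest work to ours is Le (2026). It proves that softmax steps cannot increase a monotone ridge loss, bounds stationarity up to a bias floor, and notes that the mean step need not be a gradient. Nguyen et al. (2026) obtain a related bound with a bias residual. These guarantees bound the bias from above. We show that the mean step can be chosen freely while the smoothed loss is held essentially fixed.

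### 2.3 Intransitivity and Convex Integration

Comparisons between independent random variables can be intransitive (Steinhaus & Trybuła, 1959), and Fishburn (1982) models such comparisons by skew-symmetric forms. We borrow three techniques. The oscillation in Lemma A.4 is the twist of Nash (1954), a basic device of convex integration (Gromov, 1986). The Pfaffian identity in Lemma A.5 is due to de Bruijn (1955). The Ramsey reduction to order-invariant rules follows Moran et al. (1985).

## 3 Algorithm

### 3.1 Problem Formulation

Split $\theta\in\mathbb R^d$ into $P$ blocks of dimension $d_p\ge2$. A *template* consists of $V\ge3$ distinct unit vectors $v_j\in\mathbb R^{d_p}$ with sum zero, such as the orthoplex, the regular simplex or the normalized cube. Draw independent uniform rotations $R_i\in\mathrm{SO}(d_p)$. Let $u_{ij}\in\mathbb R^d$ equal $R_iv_j$ in block $i$ and zero elsewhere. The jitters $\eta_i$ are independent of the rotations, have mean zero, and satisfy $|\eta_i|\le\eta_{\max}<1$. They may vanish.

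One step with probe radius $r$ and step size $\gamma$ is

$$C_{ij}=\mathcal L\big(\theta+r(1+\eta_i)u_{ij}\big),\qquad \widehat D=\sum_{i,j}W_{ij}(C)\,u_{ij},\qquad \theta^+=\theta+\gamma\widehat D. \tag{1}$$

The *mean step* is $D_{\mathcal L}(\theta)=\mathbb E\widehat D$. We put $\kappa=V^2/((V-1)d_p)$.

A *rule* $W$ maps $P\times V$ cost matrices to real $P\times V$ matrices with row sums one. We require symmetry: $W$ commutes with row permutations and with column permutations. A rule is *row-wise* if it applies one function to each row separately. The softmax rule is $W_{ij}\propto e^{-C_{ij}/\tau}$. Algorithm 1 of Anonymous (n.d.) with $K=1$ is (1) with softmax and $(\tau,r,\gamma)=(\varepsilon,r_p\varepsilon/2,r_s\varepsilon)$.

For comparison we also consider *Gaussian probes*. Here $P=1$, the vectors $u_{1j}$ are independent standard Gaussians, there is no jitter, and $\kappa=V$.

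The *smoothed loss* is $\mathcal L_r(\theta)=\mathbb E\,\mathcal L(\theta+rY)$ for a fixed bounded random vector $Y$. We allow two choices:

- $Y$ has any density in the Sobolev space $W^{1,1}$.
- $Y$ is the PolyStep smoothing applied independently in each block, $Y_i=2(1+\eta_i)R_iv_1$, with $\eta_i$ uniform on $[-\eta_{\max},\eta_{\max}]$ and $\eta_{\max}>0$.

For bounded $\mathcal L$, the function $\mathcal L_r$ is Lipschitz. We write $\nabla\mathcal L_r$ for any of its Clarke subgradients.

### 3.2 Dithered Losses

Fix values $\ell_1<\dots<\ell_m$, and let $\Delta$ be the probability simplex in $\mathbb R^m$, with vertices $\mathbf e_k$. Let $Q\subset\mathbb R^d$ be a closed cube and $Q^+$ the cube obtained by moving each face outward by one. Given a polynomial map $\mu:Q^+\to\Delta$, put $F_0=0$ and $F_k=\mu_1+\dots+\mu_k$. For $\theta\in Q^+$ define

$$\mathcal L^N(\theta)=\ell_k\quad\text{if}\quad F_{k-1}(\theta)\le\operatorname{frac}\big(Ne^{\mathbf 1^\top\theta}\big)<F_k(\theta). \tag{2}$$

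Outside $Q^+$, set $\mathcal L^N=\ell_m$ and $\mu=\mathbf e_m$. We call $\mathcal L^N$ a *dithered loss*.

Such a loss is deterministic. It is locally constant off $\partial Q^+$ and the finitely many nonempty sets $\{\theta\in Q^+:Ne^{\mathbf 1^\top\theta}-F_k(\theta)=n\}$, $n\in\mathbb Z$. These sets have empty interior and are definable in the o-minimal structure $\mathbb R_{\exp}$ (Wilkie, 1996). So $\mathcal L^N$ is piecewise smooth in the sense of Definition 4.2 of Anonymous (n.d.).

**Definition 3.1 (Steerable rule).** A rule is *steerable with values $\ell$* if the following holds. For every cube $Q$, continuous $X:Q\to\mathbb R^d$ and $\delta>0$, and for all sufficiently small $r$, some dithered loss with these values satisfies

$$\sup_{\theta\in Q}\Big\|\frac{D_{\mathcal L}(\theta)}{\kappa r}-X(\theta)\Big\|\le\delta. \tag{3}$$

Dilating the parameter space converts a small radius into any prescribed radius on a larger cube.

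### 3.3 The Selection Form

For $\mu\in\Delta$, let $\psi_k(\mu)$ be the expectation of $W_{11}$ when $C_{11}=\ell_k$ and all other entries are independent with law $\mu$. It is a polynomial in $\mu$. The *selection form* on $\Delta$, and the vector field it induces through a map $\theta\mapsto\mu(\theta)$, are

$$\alpha=\sum_k\psi_k(\mu)\,d\mu_k,\qquad A_\mu(\theta)=\sum_k\psi_k(\mu(\theta))\,\nabla\mu_k(\theta).$$

**Definition 3.2 (Twisted rule).** A rule is *twisted with values $\ell$* if $\alpha\wedge d\alpha\not\equiv0$ on $\Delta$. Equivalently, at some point of $\Delta$, $\alpha\ne0$ and $d\alpha$ does not vanish on $\ker\alpha$.

No rule is twisted with $m\le3$ values, since then $\dim\Delta\le2$.

## 4 Theoretical Analysis

We state the criterion first and then verify it for softmax, for transport, and for general bounded rules. Each sketch points to a full proof.

### 4.1 A Criterion for Steering

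**Theorem 4.1 (Steering criterion).** *Fix a rule and values $\ell$.*

1. *If the rule is twisted, it is steerable for every template. When $P=1$, it is also steerable for Gaussian probes.*
2. *Suppose the rule is not twisted and $d\ge3$. Let $Q=[-1,1]^d$ and $X(\theta)=(-\theta_2,0,1,0,\dots,0)$. With Gaussian probes, (3) fails for $\delta=1/100$, for every $r>0$ and every measurable loss with these values. With polytope probes, for each fixed polynomial map $\mu$, the field $\lim_{r\to0}\lim_{N\to\infty}D_{\mathcal L^N}/(\kappa r)$ is at uniform distance more than $1/100$ from $X$.*

*Proof sketch.* For large $N$ the probe values of (2) behave like independent draws from $\mu$, so the mean step is $\kappa rA_\mu+O(r^2)$. If the rule is twisted, a small and fast loop of $\mu$ inside $\ker\alpha$ adds a chosen term to $A_\mu$. Finitely many loops produce any field. If it is not twisted, Frobenius' theorem constrains $A_\mu$. See Appendix A.3.

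### 4.2 Softmax at Every Temperature

**Theorem 4.2 (Independent control of step and smoothed loss).** *Fix a template, $P\ge1$ and $\tau\in(0,\infty)$.*

1. *Softmax is twisted, and hence steerable, with any four distinct values.*
2. *There are six values $0=\ell_1<\dots<\ell_6=1$ with the following property. For every cube $Q$, continuous $X$, smooth $U:\mathbb R^d\to(0,1)$ and $\delta>0$, and for all sufficiently small $r$, some dithered loss with these values satisfies both (3) and*
$$\|\mathcal L_r-U\|_{W^{1,\infty}(Q)}\le\delta .$$

*Proof sketch.* Softmax weights are the winning probabilities in a race of exponential clocks. This expresses the Pfaffian of the matrix representing $d\alpha$ as an integral of constant sign. So $d\alpha$ is nondegenerate on $\ker\alpha$ whenever $m$ is even. With six values there is room to perform the loops without changing the mean of $\mu$. See Appendix A.4.

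**Corollary 4.3 (A lower bound on the bias floor).** *Fix a template, $P$, $\tau\in(0,\infty)$, the law of $Y$, $\delta\in(0,1/2)$ and $S<\infty$. There is $c>0$ such that for every $r>0$ there are a six-valued piecewise-constant loss $\mathcal L:\mathbb R^d\to[0,1]$ and a point $\theta_0$ with the following property. For all deterministic steps $\gamma_t>0$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2\le Sr^2$, the softmax iterates satisfy, with probability at least $1-\delta$:*

1. *$\mathcal L_r(\theta_0)\le\delta$ and $\liminf_t\mathcal L_r(\theta_t)\ge1-\delta$;*
2. *$\|\nabla\mathcal L_r(\theta_t)\|\ge c/r$ for every $t$;*
3. *their first two coordinates wind around the origin infinitely often.*

The proof is in Appendix A.5.

**Algorithmic implication.** Every $[0,1]$-valued loss has $\|\nabla\mathcal L_r\|=O(1/r)$. At fixed $\tau$, the floor in part 2 therefore has the same order in $r$ as the trivial upper bound. It already occurs for $P=1$, so it is not caused by the interaction between blocks.

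The corollary also rules out the descent inequality used in the PolyStep analysis,

$$\mathbb E\,\mathcal L_r(\theta^+)-\mathcal L_r(\theta)\le-c'\gamma\|\nabla\mathcal L_r(\theta)\|^2+K'\gamma^2 .$$

For no fixed $(\varepsilon,r_p)$ does it hold for all piecewise-constant losses and all small $\gamma$, even with loss-dependent constants $c',K'>0$. Summing it would give $\sum_t\gamma_t\mathbb E\|\nabla\mathcal L_r(\theta_t)\|^2<\infty$, contradicting part 2.

### 4.3 Extension: Transport and Other Bounded Rules

For $\lambda\in[0,\infty]$, the KL-softmax rule is $W=PT$, where $T\ge0$ minimizes

$$\langle C,T\rangle+\tau\sum_{i,j}T_{ij}\log T_{ij}+\lambda\,D_{\mathrm{KL}}\big(T^\top\mathbf 1\,\|\,\mathbf 1/V\big)\quad\text{subject to}\quad T\mathbf 1=\mathbf 1/P. \tag{4}$$

The case $\lambda=\infty$ imposes $T^\top\mathbf 1=\mathbf 1/V$ and is balanced entropic transport.

**Theorem 4.4 (Transport).** *Let $\tau\in(0,\infty)$ and $\lambda\in[0,\infty]$, with $P\ge2$ if $\lambda=\infty$. The rule (4) is twisted, and hence steerable, for Lebesgue-almost every choice of four values.*

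The excluded case has uniform weights and never moves.

A row-wise rule *favors a clear winner* if there are $g,c>0$ such that an entry smaller than every other entry of its row by at least $g$ receives weight at least $1/V+c$.

**Theorem 4.5 (Bounded rules).** *Every bounded row-wise rule that favors a clear winner is twisted, and hence steerable, with some set of $2V$ values.*

*Proof sketch.* In both theorems we separate the values until only their order matters. Three adjacent values of zero probability then have equal $\psi$, yet compete against each other. This makes $d\alpha$ nonzero on $\ker\alpha$. See Appendices A.6 and A.7.

Theorem 4.5 needs no continuity, monotonicity or positivity. It covers the greedy and top-$k$ rules ($k<V$) of the PolyStep ablation, with ties averaged. It also covers the standardized weights $W_j=1/V-(C_j-\bar C)/\mathrm{sd}(C)$, taken to be uniform on constant rows.

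**Remark 4.6 (Boundedness matters).** Let $h$ be a symmetric function of $V-1$ costs, and let $C_{-j}$ be the row with entry $j$ deleted. Put

$$W_j=\frac1V+h(C_{-j})-\frac1V\sum_lh(C_{-l}).$$

Then $\alpha=-d(\mathbb E_\mu h)/V$, so the rule is never twisted. With Gaussian probes its mean step is an exact gradient on every finite-valued loss, by (7). Taking $h$ to be the mean gives linear weights, which favor a clear winner but are unbounded.

## 5 Discussion

### 5.1 Summary of Contributions

On the full class of piecewise-constant losses, neither a fixed temperature nor a transport constraint ties the PolyStep mean step to a descent direction. For bounded row-wise rules that favor a clear winner, the same obstruction appears once the loss may take widely separated values.

### 5.2 Limitations

**Dependence on the probe scale.** The frequency $N$ is chosen after $r$, and we give no quantitative bound on it. We do not analyze a single fixed loss under the schedule $\varepsilon_t\to0$. Our results thus contradict a uniform descent inequality, but are not a literal counterexample to Theorem 4.3 of Anonymous (n.d.).

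**Size of the effect.** The constant $c$ in Corollary 4.3 depends on the temperature and the dimension and may be very small. We make no claim about how often trained networks behave like (2).

**Scope.** We do not treat several probes per vertex, momentum or biased rotations. For polytope probes, necessity of the criterion is proved only in the limit stated in Theorem 4.1.

### 5.3 Future Directions

The vertices of a polytope are dependent, so polytope probes might be steerable with two or three values by a different construction. The optimal dependence of the floor on $\tau$, $V$ and $d$ also remains open.

## 6 Conclusion

At any fixed temperature, a six-valued loss can prescribe the softmax mean step and the smoothed loss independently, to any accuracy. A fixed-radius convergence theory without a bias floor must therefore restrict the fine structure of the loss or change the weights. Transport weights, and bounded row-wise rules that favor a clear winner, remain steerable.

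## References

Anonymous. Training non-differentiable networks via optimal transport. Manuscript under double-blind review, n.d.

N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 19, 1955.

P. C. Fishburn. Nontransitive measurable utility. *J. Math. Psychology*, 26, 1982.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

A. T. Le. Training non-differentiable networks via optimal transport. arXiv:2605.01928, 2026.

A. T. Le, G. Chalvatzaki, A. Biess, and J. Peters. Accelerating motion planning via optimal transport. *NeurIPS*, 2023.

A. Mnih and D. J. Rezende. Variational inference for Monte Carlo objectives. *ICML*, 2016.

S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 32, 1985.

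J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

V. T. Nguyen, G. Gust, and A. T. Le. PolyStepOR: Learning to decide without optimal decisions. arXiv:2609.32465, 2026.

Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 18, 2017.

T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

H. Steinhaus and S. Trybuła. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.*, 7, 1959.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

## A Proofs

Let $\Delta^\circ$ be the relative interior of $\Delta$, and let $\mathcal T=\{y\in\mathbb R^m:\mathbf 1^\top y=0\}$ be its tangent space. Conditioning on a cost entry means fixing that entry, even if its value has probability zero.

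Regard $\psi_k$ as a homogeneous polynomial of degree $PV-1$, and put $B(y,z)=\sum_{k,l}z_k\,\partial_l\psi_k\,y_l$. For $y,z\in\mathcal T$,

$$d\alpha(y,z)=B(y,z)-B(z,y)=z^\top\Omega y,\qquad \Omega_{kl}=\partial_l\psi_k-\partial_k\psi_l .$$

Any two positions of the cost matrix can be exchanged by a row and a column permutation. Differentiating $\psi_k$ and using this symmetry gives

$$\Omega_{kl}=\sum_{a\ne(1,1)}\mathbb E\big[W_{11}-W_a\,\big|\,C_{11}=\ell_k,\ C_a=\ell_l\big]. \tag{5}$$

For a row-wise rule, $\psi|_\Delta$ does not depend on $P$, so we may compute with $P=1$.

The coefficients of $\alpha\wedge d\alpha$ are polynomials in $\mu$ and in the finite table of weights on $\{\ell_k\}^{P\times V}$. Hence a twisted rule has $\alpha\wedge d\alpha\ne0$ somewhere in $\Delta^\circ$, and being twisted is an open condition on the table.

### A.1 The Mean Step of a Dithered Loss

**Lemma A.1 (Equidistribution).** *Let $Z=(y_1,\dots,y_n)$ be random in $(\mathbb R^d)^n$. Assume that*

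*(i) $\sum_ak_ae^{\mathbf 1^\top y_a}$ has a density for every nonzero $k\in\mathbb Z^n$;*

*(ii) for each $\theta\in Q$, almost surely no $\theta+y_a$ lies on $\partial Q^+$.*

*Let $g$ be bounded, measurable and almost surely continuous at $Z$. For all indices $j_1,\dots,j_n$, uniformly in $\theta\in Q$ as $N\to\infty$,*

$$\mathbb E\Big[g(Z)\prod_a\mathbb 1\{\mathcal L^N(\theta+y_a)=\ell_{j_a}\}\Big]\longrightarrow\mathbb E\Big[g(Z)\prod_a\mu_{j_a}(\theta+y_a)\Big].$$

*Proof.* Let $\theta_N\to\theta$ in $Q$. Let $\omega_N\in(\mathbb R/\mathbb Z)^n$ have entries $Ne^{\mathbf 1^\top(\theta_N+y_a)}$. For nonzero $k\in\mathbb Z^n$, the quantity $k^\top\omega_N$ is the variable in (i) multiplied by $Ne^{\mathbf 1^\top\theta_N}\to\infty$. By the Riemann–Lebesgue lemma, $\mathbb E[\varphi(Z)e^{2\pi ik^\top\omega_N}]\to0$ for every bounded measurable $\varphi$. Thus $(Z,\omega_N)$ converges in law to $(Z,\omega)$, with $\omega$ uniform and independent of $Z$.

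View the integrand as a function of $(\theta,Z,\omega)$. It is discontinuous only where $g$ is, or some $\theta+y_a\in\partial Q^+$, or some $\omega_a$ equals a threshold $F_k(\theta+y_a)$ modulo one. This event is null under the limit law, so the expectations converge along $\theta_N$. The limit is continuous in $\theta$ by (ii). Since the sequence was arbitrary, the convergence is uniform. ∎

**Lemma A.2 (Polytope probes).** *For small $r$, $D_{\mathcal L^N}$ converges uniformly on $Q$ as $N\to\infty$. The limit equals $\kappa rA_\mu+O(r^2)$, uniformly on $Q$.*

*Proof.* **Step 1: independence.** Apply Lemma A.1 to $y_{ij}=r(1+\eta_i)u_{ij}$. Condition (ii) holds for $r<1/2$.

For (i), choose a nonzero row $(k_{ij})_j$ and condition on the jitters and the other rotations. Up to a constant, the variable is $\sum_jk_{ij}e^{\langle w,v_j\rangle}$, with $w$ uniform on a sphere in $\mathbb R^{d_p}$. A nonconstant analytic function on a connected sphere has nonzero gradient almost everywhere, so its law has a density. It remains to show that this function is nonconstant.

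Choose a plane through the origin onto which the $v_j$ have distinct nonzero projections. On the corresponding great circle the function is

$$\sum_jk_{ij}\exp(\bar c_jz+c_j/z),\qquad |z|=1,$$

with distinct nonzero $c_j\in\mathbb C$. If it were constant there, it would be constant on $\mathbb C\setminus\{0\}$. Take $j$ with $|c_j|$ maximal subject to $k_{ij}\ne0$, and let $z\to\infty$ along the ray through $c_j$. Term $j$ dominates all others and is unbounded, a contradiction.

Only finitely many cost matrices occur. So the limit of $D_{\mathcal L^N}$ is $\mathbb E\sum_{i,j}\Phi_{ij}u_{ij}$, where $\Phi_{ij}$ is the mean of $W_{ij}$ when the entries are independent with laws $\mu(\theta+y_{i'l})$.

**Step 2: expansion.** The function $\Phi_{ij}$ is multilinear in these laws. Expand it about the common law $\mu(\theta)$, with increments $h_{i'l}=D\mu(\theta)y_{i'l}\in\mathcal T$ and remainder $O(r^2)$.

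The constant term is $1/V$ and contributes nothing, because $\sum_ju_{ij}=0$. Terms from rows $i'\ne i$ also contribute nothing, because $u_{ij}$ is centered and independent of $h_{i'l}$.

For $l\ne j$, symmetry gives $\mathbb E[W_{ij}\mid C_{il}=\ell_k]=(1-\psi_k)/(V-1)$. The remaining linear terms in block $i$ are therefore

$$\sum_ju_{ij}\Big(\psi^\top h_{ij}-\frac1{V-1}\sum_{l\ne j}\psi^\top h_{il}\Big)=\frac V{V-1}\sum_ju_{ij}\,\langle A_\mu,y_{ij}\rangle .$$

Finally, $\mathbb E(1+\eta_i)=1$, and $\mathbb E\,u_{ij}u_{ij}^\top$ is $1/d_p$ times the projection onto block $i$. Taking expectations and summing over blocks gives $\kappa rA_\mu$. ∎

**Lemma A.3 (Smoothing).** *Let $Y$ be standard Gaussian or as in Section 3.1, and put $\mu_k^{N,r}(\theta)=\Pr[\mathcal L^N(\theta+rY)=\ell_k]$. Then*

$$\lim_{r\to0}\limsup_{N\to\infty}\|\mu^{N,r}-\mu\|_{W^{1,\infty}(Q)}=0.$$

*Proof.* The law of $rY$ and its distributional partial derivatives are finite signed measures. Under their total variations, $\mathbf 1^\top y$ has a density. This is clear for $W^{1,1}$ densities. For the PolyStep smoothing, the derivatives additionally contain surface measures on spheres of dimension $d_p-1\ge1$ within one block, and a nonzero linear functional has a density on such a sphere.

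Apply Lemma A.1 with $n=1$ to the normalized positive and negative parts of these measures. Condition (ii) holds for small $r$ if $Y$ is bounded, and always if $Y$ is Gaussian. It follows that $\mu^{N,r}$ and its first weak derivatives converge uniformly on $Q$ to those of $\mathbb E\mu(\cdot+rY)$.

As $r\to0$, the last function tends to $\mu$ in $C^1(Q)$, since $\mu$ is polynomial on $Q^+$. In the Gaussian case the contribution from outside $Q^+$ is exponentially small in $1/r^2$. ∎

### A.2 Prescribing the Field

Fix a subspace $H\subseteq\mathcal T$. Call a point of $\Delta^\circ$ *good* if, at that point, $\alpha$ does not vanish on $H$ and $d\alpha$ does not vanish on $H\cap\ker\alpha$.

**Lemma A.4 (Oscillation).** *Let $\mu^0$ be a smooth map from a neighborhood of $Q^+$ to good points. For every continuous $X$ on $Q$ and every $\delta>0$, there is a smooth $\mu:Q^+\to\Delta^\circ$ such that $\mu-\mu^0$ takes values in $H$ and $\sup_Q\|A_\mu-X\|\le\delta$.*

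*Proof.* **Step 1: frames.** Near each good point there are smooth $H$-valued functions $p,q,\nu$ with

$$\alpha(p)=\alpha(q)=0,\qquad\alpha(\nu)=1,\qquad d\alpha(p,q)=2 .$$

To obtain them, choose such vectors at the point and normalize $\nu$ nearby. Then project $p,q$ along $\nu$ onto $\ker\alpha$, and rescale $q$. Call an open set carrying such a frame a *patch*.

**Step 2: decomposition.** By approximation, assume $X$ is a polynomial. On $Q^+$, write $X-A_{\mu^0}$ as a finite sum of terms $\rho^2\xi$. Here $\xi$ is plus or minus a coordinate vector, $\rho$ is smooth, and $\mu^0(\operatorname{supp}\rho)$ lies in one patch. To do so, write each coordinate function $f$ as $(M+f)-M$ with $M>\sup|f|$, and multiply by a smooth partition of unity of the form $\sum\chi_s^2=1$.

**Step 3: adding one term.** Let $\mu$ be the current map, with $\mu(\operatorname{supp}\rho)$ in a patch. For small $\beta>0$ put

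$$t=\beta^{-2}\langle\xi,\theta\rangle,\qquad h=\beta\rho\,(p\cos t+q\sin t),\qquad\widetilde\mu=\mu+h-\tfrac12B(h,h)\,\nu .$$

The frame and $B$ are evaluated at $\mu(\theta)$. Let $\dot h$ be the derivative of $h$ in $t$. Uniformly on $Q^+$,

$$D\widetilde\mu=D\mu+\beta^{-2}\Big[\dot h-\tfrac12\big(B(h,\dot h)+B(\dot h,h)\big)\nu\Big]\xi^\top+O(\beta),$$

$$\psi(\widetilde\mu)=\psi(\mu)+D\psi(\mu)h+O(\beta^2).$$

Multiply these expressions and use $\psi^\top\dot h=0$ and $\psi^\top\nu=1$. This gives

$$A_{\widetilde\mu}=A_\mu+\tfrac12\beta^{-2}\big(B(h,\dot h)-B(\dot h,h)\big)\xi+O(\beta)=A_\mu+\rho^2\xi+O(\beta), \tag{6}$$

because $d\alpha(h,\dot h)=\beta^2\rho^2\,d\alpha(p,q)$. Also, $\widetilde\mu-\mu$ lies in $H$ and is $O(\beta)$.

Add the finitely many terms one at a time. Choose each $\beta$ small enough that the remaining supports still map into their patches, the map stays in $\Delta^\circ$, and the total error is at most $\delta$. ∎

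### A.3 Proof of Theorem 4.1

For Gaussian probes and any measurable loss with values $\ell$, put $\mu_k^{\mathcal L}(\theta)=\Pr[\mathcal L(\theta+rz)=\ell_k]$, where $z$ is standard Gaussian. This function is smooth, and $r\nabla\mu_k^{\mathcal L}=\mathbb E[z\,\mathbb 1\{\mathcal L(\theta+rz)=\ell_k\}]$. Symmetry and independence of the probes give the exact identity

$$D_{\mathcal L}=Vr\,A_{\mu^{\mathcal L}}. \tag{7}$$

**Part 1.** Apply Lemma A.4 with $H=\mathcal T$ and a constant map $\mu^0$ at which $\alpha\wedge d\alpha\ne0$. Approximate $\mu_1,\dots,\mu_{m-1}$ by polynomials in $C^1(Q^+)$, and set $\mu_m=1-\sum_{k<m}\mu_k$. The result still takes values in $\Delta^\circ$, and $A_\mu$ changes arbitrarily little. Now take $r$ small and then $N$ large. Lemma A.2 gives (3) for polytope probes. Lemma A.3 and (7) give it for Gaussian probes.

**Part 2.** By (7) and Lemma A.2, each field in question is $A_\mu$ for a smooth map $\mu$. Viewed as a one-form, it is the pullback of $\alpha$, so it satisfies $A\wedge dA=0$.

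Suppose $\sup_Q\|A-X\|\le1/100$. Restrict to the first three coordinates $(x,y,z)$. There $\ker A$ is given by $dz=a\,dx+b\,dy$, with $|a-y|\le0.03$ and $|b|\le0.03$.

Starting at the origin, integrate this equation along the $x$-axis and then along lines parallel to the $y$-axis. This defines a function $z=f(x,y)$ on $[0,1/2]^2$ with $|f|<1$. By Frobenius' theorem, $df=a\,dx+b\,dy$. The integral of $df$ around the square is zero, but it differs by at most $0.06$ from $\oint y\,dx=\pm1/4$. This is a contradiction. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.5 (Nondegeneracy).** *For softmax with an even number $m$ of values, at every $\mu\in\Delta$, the form $\alpha$ is nonzero and $d\alpha$ is nondegenerate on $\Xi=\mathcal T\cap\ker\alpha$.*

*Proof.* Take $P=1$. Put $w_k=e^{-\ell_k/\tau}$ and $f_k(s)=w_ke^{-w_ks}$ for $s>0$. Give each vertex of cost $\ell_k$ an independent clock with density $f_k$. Its softmax weight is the probability that its clock rings first. Hence (5) reads

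$$\Omega_{kl}=(V-1)\iint f_k(s)f_l(t)\,a(s,t)\,ds\,dt,$$

where

$$a(s,t)=\operatorname{sgn}(t-s)\,\chi(\min(s,t)),\qquad\chi(s)=\Big(\sum_k\mu_ke^{-w_ks}\Big)^{V-2}>0 .$$

Expanding the Pfaffian over perfect matchings gives

$$\operatorname{Pf}\frac{\Omega}{V-1}=\int\prod_kf_k(s_k)\operatorname{Pf}[a(s_i,s_j)]\,ds .$$

The inner Pfaffian is alternating in $s_1,\dots,s_m$. Sorting the variables yields de Bruijn's formula,

$$\operatorname{Pf}\frac{\Omega}{V-1}=\int_{0<s_1<\dots<s_m}\det[f_k(s_j)]\,\operatorname{Pf}[a(s_i,s_j)]\,ds .$$

On this domain $a(s_i,s_j)=\chi(s_i)$ for $i<j$. Subtract row and column $m-1$ from row and column $m$, and expand along the last column. By induction,

$$\operatorname{Pf}[a(s_i,s_j)]=\chi(s_1)\chi(s_3)\cdots\chi(s_{m-1})>0 .$$

A nonzero combination of $m$ distinct real exponentials has at most $m-1$ real zeros. So the determinant never vanishes on the connected domain, and it has constant sign. Thus $\Omega$ is invertible.

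By (5), $(\Omega\mu)_k=(V-1)\psi_k-(1-\psi_k)$, that is, $\Omega\mu=V\psi-\mathbf 1$. Let $z=\Omega^{-1}\mathbf 1$. Since $\mu^\top\Omega z=1$, the vectors $\mu,z$ span a plane on which $\Omega$ is nondegenerate. Its $\Omega$-orthogonal complement is $\{y:\mathbf 1^\top y=\psi^\top y=0\}=\Xi$. Therefore $\Xi$ has dimension $m-2$, which means $\alpha\ne0$, and $\Omega$ is nondegenerate on $\Xi$. ∎

**Part 1** follows from Lemma A.5 with $m=4$ and Theorem 4.1.

**Part 2.** Let $\psi(x,u)$ be the mean weight of a vertex of cost $x$ when each other cost is independently $1$ with probability $u$ and $0$ otherwise. Put

$$E(x,u)=\psi(x,u)-(1-x)\psi(0,u)-x\,\psi(1,u).$$

This function is polynomial in $u$ and analytic in $x\in\mathbb R$. For each $u\in[0,1]$ it is not identically zero, because $\psi(\cdot,u)$ is bounded and strictly decreasing, hence not affine.

Choose $x_1\in(0,1)$ with $E(x_1,\cdot)\not\equiv0$. Choose a different $x_2\in(0,1)$ such that $E(x_2,\cdot)$ is nonzero at each of the finitely many zeros of $E(x_1,\cdot)$ in $[0,1]$. Take as values $0,1,x_1,x_2$ and any two further points of $(0,1)$. The vectors $\mathbf 1,\ell,\psi$ are then linearly independent at every point of the edge $(1-u)\mathbf e_1+u\mathbf e_6$.

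Let $H=\{y:\mathbf 1^\top y=\ell^\top y=0\}$, and let $y\in H$ have $y_2=\dots=y_5=1$. For small $s>0$, the map

$$\mu^0(\theta)=(1-U(\theta))\,\mathbf e_1+U(\theta)\,\mathbf e_6+sy$$

sends a neighborhood of $Q^+$ into $\Delta^\circ$. It has mean $\ell^\top\mu^0=U$, and $\mathbf 1,\ell,\psi$ remain independent along it.

Its values are good. Indeed, $\alpha$ does not vanish on $H$, and $H\cap\ker\alpha$ is a three-dimensional subspace of the four-dimensional space $\Xi$. By Lemma A.5, $d\alpha$ cannot vanish on such a subspace.

Lemma A.4 now gives $\mu$ with $\ell^\top\mu=U$ and $A_\mu$ close to $X$. Approximate $\mu$ by a polynomial map in $C^1$, as in Appendix A.3. Lemma A.2 gives (3). Since $\mathcal L_r^N=\ell^\top\mu^{N,r}$, Lemma A.3 gives the bound on the smoothed loss. ∎

### A.5 Proof of Corollary 4.3

Write $x=(z,x')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $J$ be rotation by $\pi/2$, and put $Q=[-5,5]^d$. Choose a smooth field with

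$$X(x)=\Big(-(|z|-1)\frac z{|z|}+Jz,\ -x'\Big)\qquad\text{for }|z|\ge\tfrac14 .$$

Let $U(x)=(1+e^{-a(x_1+2)})^{-1}$. Take $a$ so large that $U\le\delta/2$ at $x_1=-3$ and $U\ge1-\delta/2$ for $x_1\ge-3/2$. On $Q$ we have $\partial_1U\ge2c_0$ for some $c_0>0$.

Fix a small $\sigma\le\min(\delta/2,c_0)$. Theorem 4.2(2), with tolerance $\sigma$ and a small radius $r_0$, gives a loss $\mathcal L^0$. Put $\mathcal L(\theta)=\mathcal L^0(r_0\theta/r)$ and $x_t=r_0\theta_t/r$, starting from $x_0=(-3,0,\dots,0)$. Then $x_t$ is the softmax iteration on $\mathcal L^0$ with radius $r_0$ and steps $\gamma'_t=r_0\gamma_t/r$.

The martingale $M_t=\sum_{s<t}\gamma'_s(\widehat D_s-D_{\mathcal L^0}(x_s))$ satisfies $\mathbb E\|M_t\|^2\le PSr_0^2$. If $r_0$ is small enough, Doob's inequality gives $\sup_t\|M_t\|\le\sigma$ with probability at least $1-\delta$. We may also assume $s_t:=\kappa r_0\gamma'_t\le\sigma$ for all $t$.

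Work on this event and put $y_t=x_t-M_t=(z_t,y'_t)$. While $y_t$ lies in $\mathcal A=\{1/2\le|z|\le3,\ |x'|\le1\}$, inequality (3) gives

$$y_{t+1}=y_t+s_t\big(X(y_t)+O(\sigma)\big).$$

It follows, with absolute implied constants, that

$$|z_{t+1}|-1=(1-s_t)(|z_t|-1)+O(s_t\sigma),\qquad y'_{t+1}=(1-s_t)y'_t+O(s_t\sigma),$$

and that the argument of $z_t$ increases by $s_t(1+O(\sigma))$.

For small $\sigma$, induction keeps $y_t$ in $\mathcal A$, and hence $x_t$ in the interior of $Q$. Since $\sum_ts_t=\infty$, the points $x_t$ eventually stay within $O(\sigma)$ of the unit circle, and they wind forever. The bound $\|\mathcal L^0_{r_0}-U\|_{W^{1,\infty}(Q)}\le\sigma$ gives part 1. After rescaling, it gives part 2 with $c=r_0c_0$. ∎

### A.6 Proof of Theorem 4.4

We use the following test here and in Appendix A.7. Suppose that at some $\mu$ the vector $\psi$ is nonconstant, and that three indices $k<l<n$ satisfy

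$$\psi_k=\psi_l=\psi_n,\qquad\Omega_{kl}=\Omega_{ln}=\Omega_{kn}=b\ne0. \tag{8}$$

Then $\mathbf e_k-\mathbf e_l$ and $\mathbf e_l-\mathbf e_n$ lie in $\ker\alpha$, and $(\mathbf e_k-\mathbf e_l)^\top\Omega(\mathbf e_l-\mathbf e_n)=b$. So $\alpha\wedge d\alpha\ne0$ at $\mu$.

The minimizer of (4) is unique and has positive entries. The Hessian of the objective is positive definite on the constraint space. By the implicit function theorem, $W$ is therefore real-analytic in $C$. So $\alpha\wedge d\alpha$ at $\mu=\mathbf e_4$ is analytic on the connected set $\{\ell_1<\dots<\ell_4\}$, and it suffices to find one $\ell$ where it is nonzero.

Take $\ell=s(-3,-2,-1,0)$ and let $s\to\infty$. At $\mu=\mathbf e_4$, the quantities $\psi$ and $\Omega$ involve only matrices with at most two nonzero costs. The entropy term and any finite penalty are bounded. So every limit point of $W$ solves the unregularized linear program.

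In that program, rows have capacity $1$. Columns have capacity $G=P/V$ if $\lambda=\infty$, and $G=\infty$ otherwise. Any nonnegative partial allocation within these capacities extends to a feasible plan. Put $t=\min(1,G)$, so that $t>1/V$.

A single negative entry receives weight $t$. Of two distinct negative entries, the lower receives $t$. The other receives:

- $\min(t,1-t)$ if they share a row;
- $\min(t,G-t)$ if they share a column;
- $t$ otherwise.

Hence $\psi\to(t,t,t,1/V)$. By (5), for $k<l\le3$,

$$\Omega_{kl}\to b=(V-1)\big(t-\min(t,1-t)\big)+(P-1)\big(t-\min(t,G-t)\big).$$

Both summands are nonnegative. The first is positive if $t=1$. The second is positive if $t=G$, since then $\lambda=\infty$ and $P\ge2$. The remaining entries $\Omega_{k4}=PV\psi_k-P$ also converge.

Thus (8) holds in the limit, and $\alpha\wedge d\alpha\ne0$ for large $s$. ∎

### A.7 Proof of Theorem 4.5

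Take $P=1$, and let $g,c$ be the constants of the clear-winner condition.

**Step 1: reduction to order-invariant weights.** Fix $n\ge1$. Color each subset $s_1<\dots<s_V$ of $\{g,2g,3g,\dots\}$ by the list of vectors $W(s_{\phi(1)},\dots,s_{\phi(V)})$ over all maps $\phi:[V]\to[V]$, rounded to precision $1/n$. Since $W$ is bounded, there are finitely many colors. Ramsey's theorem gives an infinite subset all of whose $V$-subsets have the same color. Keep its first $2V$ elements as values.

The distinct entries of any row over these values can be completed to a $V$-subset by adding larger elements of the infinite set. So two rows with the same order pattern, including ties, have weights within $1/n$ of each other.

Along a subsequence, the finite weight tables converge to a symmetric table with row sums one that depends only on the order pattern. In this table a unique minimum has weight at least $1/V+c$. Being twisted is an open condition, so it suffices to show that the limit table is twisted.

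**Step 2: the limit table.** Let $\omega_1,\dots,\omega_V$ be its weights by rank when there are no ties. They sum to one and $\omega_1>1/V$, so they are not all equal.

Let $\mu$ be supported on the $V-2$ lower indices $2,\dots,V-1$ and the $V-2$ upper indices $V+3,\dots,2V$. Then $\psi_1\ge1/V+c$, whereas $\sum_k\mu_k\psi_k=1/V$. So $\psi$ is nonconstant. By order invariance, the indices $V,V+1,V+2$ satisfy the equalities in (8), with

$$b(\mu)=(V-1)\,\mathbb E\big[W_1-W_2\,\big|\,C_1=\ell_V,\ C_2=\ell_{V+1}\big].$$

This is a homogeneous polynomial of degree $V-2$ in the masses of $\mu$. Consider a squarefree monomial with $j$ lower and $V-2-j$ upper indices, where $0\le j\le V-2$. Its coefficient is $(V-1)!\,(\omega_{j+1}-\omega_{j+2})$, which is nonzero for some $j$. Hence $b(\mu)\ne0$ for some such $\mu$, and the table is twisted by (8). ∎
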